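# Escape from noise-induced traps on a strongly attracting limit cycle: An inverted Arrhenius law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise in one coordinate can make a planar limit cycle oscillator look bistable, and more so when the noise is stronger. We ask what replaces Kramers' law in this situation. We fix the noise amplitude $\sigma$ and let the attraction rate $\gamma$ of the cycle tend to infinity. Above a threshold in $\sigma$, a barrier forms at each nondegenerate point where the noise is tangent to an isochrone whose curvature delays the phase. We prove that the probability of crossing it is asymptotic to $Ce^{-I\sqrt\gamma}$, with $I$ in closed form and $C$ given by quadratures. The exponent $I$ increases with $\sigma$ and grows like $\sigma^2$, whereas an Arrhenius exponent is proportional to $\sigma^{-2}$. For an arc closed off by such a barrier, under an explicit condition at its other end, we obtain the sharp mean escape time and an exponential limit law. The Stuart–Landau oscillator has no such arcs. Its mean switching time stays bounded except at one critical noise level, where it grows as a power of $\gamma$ if the shear exceeds one. A polynomial variant has two traps and obeys the inverted law.

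---

Noisy limit cycle oscillators are usually studied through a single equation for the phase [1]. Such reductions are rigorous for weak noise [2] and, over bounded times, for noise of fixed size acting on a strongly attracting cycle [3]. In the second regime, Newby and Schwemmer [4] found that noise in one coordinate can make the phase switch between two values. They noted a contrast with Kramers' problem [5]: the switches became rarer as they raised the noise. They later used phase reduction to study the rate of switching and to predict when its direction reverses [6].

It is natural to ask whether these barriers have a Kramers law of their own. The phase equation cannot supply one. Where its noise coefficient vanishes and its drift points backward, it forbids forward passage altogether. We show that the planar system does pass such points, and we compute the rate of passage, including the prefactor. The whole exponential cost is paid in a layer of width $\gamma^{-1/2}$.

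Eyring–Kramers formulas for irreversible systems [7] describe weak noise carrying a trajectory over a deterministic saddle. Here the noise is not weak and there is no saddle. Freidlin and Koralov [8] obtained power laws for small perturbations of diffusions with invariant points or surfaces. Our critical Stuart–Landau law is of that kind, although the perturbation is generated by the amplitude. The closest method is that of Bouchet, Grafke, Tangarife and Vanden-Eijnden [9], who computed the large deviation Hamiltonian of a slow variable driven quadratically by a fast Gaussian process (see also [10]). Our leading-order calculation is an instance of theirs. To reach the prefactor, we build perturbed test functions [11] that are accurate both inside the layer and in the region where the phase diffuses.

We first state the general law and prove it. We then apply it to the Stuart–Landau (SL) oscillator and to an oscillator with two traps.

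Consider the planar system

$$dX=[F_0(X)+\gamma F_1(X)]\,dt+\sigma e_y\,dB, \tag{1}$$

where $X=(x,y)$, $B$ is a scalar Brownian motion, and $F_0,F_1$ are smooth. Denote its generator by $L$. We assume that $F_1$ vanishes on a smooth simple closed curve $\Gamma$, and that $DF_1$ has a negative eigenvalue $-\lambda$ at each point of $\Gamma$.

Under these assumptions, the limit of the $F_1$ flow is a smooth retraction of a neighborhood of $\Gamma$ onto $\Gamma$ [12]. Composing it with an angular coordinate gives a phase $\varphi$ with $F_1\cdot\nabla\varphi=0$, which we lift to $\mathbb R$. Its level curves are the isochrones. We assume $v=F_0\cdot\nabla\varphi>0$ on $\Gamma$, so the deterministic system oscillates for large $\gamma$. Throughout, $\sigma>0$ is fixed, $\mathcal N$ is a fixed, sufficiently thin tubular neighborhood of $\Gamma$, and $\gamma\to\infty$. The constants $C,c_0>0$ do not depend on $\gamma$.

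Itô's formula gives

$$d\varphi=m\,dt+h\,dB,\qquad m=v+\tfrac12\sigma^2\varphi_{yy},\qquad h=\sigma\varphi_y. \tag{2}$$

Evaluating $m$ and $h$ on $\Gamma$ closes this equation and defines the *reduced process*.

We call a zero $g$ of $h$ on $\Gamma$ a *gate*. At a gate the noise is tangent to the isochrone. We assume that $k=h'(g)\ne0$ at every gate, and we put $a=\sigma^2\varphi_{yy}(g)$. When $a<0$, define $\nu>0$ by

$$\nu^2=-\frac{a}{2v(g)},\qquad\text{so that}\qquad m(g)=v(g)(1-\nu^2).$$

Thus $\nu=\sigma/\sigma_c$, where $\sigma_c$ is the noise level at which the gate closes to forward motion. The exponent of the gate is

$$I(g)=\pi\sqrt{2\lambda(g)}\;\frac{\nu}{|k|}\;\Big|\nu^2-1-\Big(1-\frac1\nu\Big)^2\Big|. \tag{3}$$

The ratio $\nu/|k|$ does not depend on $\sigma$. Hence $I$ is strictly increasing for $\sigma>\sigma_c$, and it is asymptotically proportional to $\sigma^2$.

The prefactor involves the scale density $S=\exp(-\int 2m/h^2\,d\varphi)$ of the reduced process. Near a gate with $m(g)\neq0$,

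$$\frac{2m}{h^2}=\frac{2m(g)}{k^2(\varphi-g)^2}+\frac{b}{\varphi-g}+\text{smooth}.$$

We continue $S$ across the gate by using the antiderivatives $-1/(\varphi-g)$ and $\log|\varphi-g|$ on both sides.

**Theorem 1.** *Let $g$ be a gate with $a<0$ and $\nu>1$. Let $\varphi_-<\varphi_0<g<\varphi_+$, with no other gate in $[\varphi_-,\varphi_+]$, and start (1) on $\Gamma$ at phase $\varphi_0$. The probability of reaching phase $\varphi_+$ before reaching $\varphi_-$ or leaving $\mathcal N$ is*

$$(1+o(1))\;e^{-I(g)\sqrt\gamma}\;\frac{\int_{\varphi_-}^{\varphi_0}S}{\int_g^{\varphi_+}S}. \tag{4}$$

*If $a<0$ and $1/2<\nu^2<1$, the same formula holds for backward passage, with $\varphi_->\varphi_0>g>\varphi_+$.*

An arc between consecutive gates is a *trap* if $m$ points into it at both ends.

**Theorem 2.** *Let $g_1<g_2$ be consecutive gates. At $g_2$ assume $a<0$ and $\nu>1$. At $g_1$ assume either that $a>0$, in which case set $I(g_1)=\infty$, or that $a<0$ and $1/2<\nu^2<1$. Choose $\varphi_-<g_1$ and $\varphi_+>g_2$ so that $[\varphi_-,\varphi_+]$ contains no other gate, and put*

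$$Z=\int_{g_1}^{g_2}\frac{2\,d\varphi}{h^2S},\qquad 
\kappa_-=\frac{e^{-I(g_1)\sqrt\gamma}}{Z\int_{\varphi_-}^{g_1}S},\qquad 
\kappa_+=\frac{e^{-I(g_2)\sqrt\gamma}}{Z\int_{g_2}^{\varphi_+}S},\qquad \kappa=\kappa_-+\kappa_+ .$$

*Start on $\Gamma$ at a phase $\varphi_0\in(g_1,g_2)$. Let $T$ be the first time the phase reaches $\varphi_\pm$ or $X$ leaves $\mathcal N$. Then $\kappa\,\mathbb ET\to1$, and $\kappa T$ converges in law to an exponential variable of mean one. The exit is at $\varphi_\pm$ with probability $\kappa_\pm/\kappa+o(1)$.*

We begin the proofs by choosing coordinates near a gate. Place the gate at $x=0$, $\varphi=0$, and let $v,\lambda$ denote their values there. Since the isochrone is vertical and transverse to $\Gamma$, the curve $\Gamma$ is locally a graph $y=y_\Gamma(x)$. Set $z=(y-y_\Gamma(x))/\sigma$, regard $\varphi$ as a function of $(x,z)$, and define

$$u=\varphi(x,0)+z\,\varphi_z(x,0),\qquad \varepsilon=(\lambda\gamma)^{-1/2},\qquad R=z/\varepsilon .$$

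Then $(u,z)$ are local coordinates, and $u-\varphi=-\frac12\varphi_{zz}(x,0)z^2+O(z^3)$.

The variable $x$ carries no noise and $u$ is linear in $z$, so $du$ has no Itô correction. Its noise coefficient $\varphi_z(x,0)$ vanishes on the line $\{x=0\}=\{u=0\}$. Moreover, $F_1\cdot\nabla u=F_1\cdot\nabla(u-\varphi)$ is divisible by $z^2$, with quotient $\lambda a$ at the gate. Therefore

$$du=(V+AR^2)\,dt+uK\,dB,\qquad dz=(N-\varepsilon^{-2}\Lambda z)\,dt+dB. \tag{5}$$

Here $V,A,K,N,\Lambda$ are smooth functions of $(u,z)$, independent of $\gamma$, and $(V,A,K,\Lambda)=(v,a,k,1)$ at the origin.

If $a>0$, the drift of $u$ is positive near the gate and its noise is proportional to $u$. By variation of constants, $u$ cannot cross zero downward there. This explains the convention $I=\infty$.

Next we control the amplitude. Put $t_\gamma=\gamma^{-3/4}$.

**Lemma 1.** *There is a smooth function $q$ on $\mathcal N$, comparable to $\operatorname{dist}(X,\Gamma)^2$, such that $W=e^{\gamma q}$ equals $e^{R^2/2}$ near each gate and*

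$$LW\le\gamma(C-W). \tag{6}$$

*For every starting point in $\mathcal N$ and every stopping time $\tau$ not exceeding the exit time from $\mathcal N$,*

$$\mathbb E[W(X_\tau);\,\tau\ge t_\gamma]\le C(1+\gamma\,\mathbb E\tau). \tag{7}$$

*Proof.* Let $d$ be the signed distance to $\Gamma$. We seek $q$ with

$$F_1\cdot\nabla q+\tfrac12\sigma^2q_y^2\le-2c_0q.$$

Near a gate, $q=\lambda z^2/2$ works by (5). Elsewhere a small multiple of $d^2$ works. The inequality is convex in $q$, and patching with a partition of unity adds only $O(d^3)$. This gives $q$ on a thin enough $\mathcal N$. For $0<\eta\le1$ we then have

$$Le^{\eta\gamma q}\le\eta\gamma(C-2c_0\gamma q)e^{\eta\gamma q}.$$

Taking $\eta=1$ gives (6). Taking $\eta(t)=\min(1,\gamma^{-1}e^{c_0\gamma t})$ gives $(\partial_t+L)e^{\eta(t)\gamma q}\le C\gamma$. This function is bounded at $t=0$ and equals $W$ for $t\ge t_\gamma$, so optional stopping gives (7). ∎

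Call $\mathcal T=\{q<\gamma^{-1/4}\}$ the *tube* and $\{q\le\frac12\gamma^{-1/4}\}$ its *core*. A quantity is *negligible* if it is $O(e^{-c_0\gamma^{3/4}})$, and hence much smaller than (4). A *leg* is the motion until $X$ leaves $\mathcal T$ or the phase leaves a fixed bounded interval. We use only intervals whose closure the reduced process leaves with positive probability from every starting point. This holds if $m$ has one strict sign at all gates in the closure. Legs have three properties.

(i) *Their durations have exponential tails, uniformly in large $\gamma$ and in the starting point.* In $\mathcal T$, the coefficients of (2) differ from the reduced ones by $O(\gamma^{-1/8})$. By Gronwall's inequality, the phase and the reduced process driven by the same $B$ stay $o(1)$ apart in probability, over bounded times and until $X$ leaves $\mathcal T$. By compactness, the reduced process gets a fixed distance beyond the interval in a fixed time with probability bounded below. The Markov property gives the tails.

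(ii) *They end close to $\Gamma$.* From the core, leaving $\mathcal T$ during a leg has negligible probability, by (6) and (i). If the initial phase is a fixed distance from the ends of the interval, reaching an end before $t_\gamma$ has negligible probability, because $m$ and $h$ are bounded. After $t_\gamma$, (7) bounds the mean of $W$ on arrival by $C\gamma$. In particular, arrival outside the core is then negligible.

(iii) *Their exit probabilities and mean durations converge to the reduced ones*, uniformly over starting points in the core, provided the ends of the interval are not gates. This follows from the coupling and the tails in (i). From other points of $\mathcal T$, the reduced probability of reaching a given end remains an upper bound, up to $o(1)$.

Property (i) also holds with $\mathcal N$ in place of $\mathcal T$. Indeed, by (7), at time $t_\gamma$ the process has left $\mathcal N$ or lies in the core, up to a negligible event. Since $u-\varphi=o(1)$ in $\mathcal T$, levels of $u$ may also serve as the ends of a leg.

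The main step is to construct nearly harmonic functions across a gate. Assume that $a<0$, $\nu^2>1/2$ and $\nu\neq1$. For $f=\exp[\Phi(u)+\varepsilon^2Y(u,R)]$, write $P=\Phi'$ and $D=P+\varepsilon^2Y_u$. By (5),

$$\frac{Lf}{f}=(V+AR^2)D+\tfrac12(uKD+\varepsilon Y_R)^2+\tfrac12Y_{RR}-\Lambda RY_R+\tfrac12u^2K^2D_u+\varepsilon uKY_{uR}+\varepsilon NY_R. \tag{8}$$

Say that a polynomial in $R$ has *order $j$* if its coefficients are smooth on $\{(u,\varepsilon)\ne(0,0):\varepsilon\ge0\}$ and homogeneous of degree $j$. Such coefficients are $O(\ell^j)$, where $\ell=|u|+\varepsilon$. Multiplication by $u$ or $\varepsilon$ raises the order by one, and $\partial_u$ lowers it by one. An expansion by order therefore treats the layer $|u|\lesssim\varepsilon$ and its exterior together.

Take $P$ and $Y$ of order $-2$, and expand the coefficients of (8) in $(u,\varepsilon R)$. The terms of order $-2$ are

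$$\mathcal E(P,Y)=(v+aR^2)P+\tfrac12(kuP+\varepsilon Y_R)^2+\tfrac12Y_{RR}-RY_R .$$

Following the Gaussian ansatz of [9], put

$$s=\sqrt{1-2a\varepsilon^2P}>0,\qquad Y[P]=\frac{aP}{1+s}R^2+\frac{2a\varepsilon kuP^2}{s(1+s)}R .$$

Substitution gives

$$\mathcal E(P,Y[P])=P\,G(P),\qquad G(P)=v+\frac a{1+s}+\frac{k^2u^2P}{2s^2}, \tag{9}$$

and

$$G'(P)=\frac{a^2\varepsilon^2}{s(1+s)^2}+\frac{k^2u^2}{2s^4}>0 .$$

The function $G$ has exactly one zero $P_0$. If $u\varepsilon\ne0$, it increases from $-\infty$ to a positive limit. If $u=0$, the zero is at $s=s_0:=2\nu^2-1>0$. If $\varepsilon=0$, the zero is $-2m(g)/(k^2u^2)$. By uniqueness and the implicit function theorem, $P_0$ has order $-2$ and is even in $u$. Since $G(0)=m(g)$, it has the sign of $\nu-1$. From now on $s$ is evaluated at $P_0$, and $Y_0=Y[P_0]$.

For $u\varepsilon\neq0$, the equation $G(P_0)=0$ reads

$$\frac{|u|}{\varepsilon}=\frac{2\sqrt2\,\nu v}{|k|}\,\frac s{1+s}\sqrt{\frac{s_0-s}{s-1}} .$$

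As $|u|$ increases from $0$ to $\infty$, $s$ moves monotonically from $s_0$ to $1$. In particular, it is bounded away from zero. Using $P_0=(s^2-1)/(4\nu^2v\varepsilon^2)$ and integrating by parts, we obtain

$$\int_{-\infty}^{\infty}P_0\,du=\frac{2\sqrt2}{\nu|k|\varepsilon}\int_1^{s_0}\frac{s^2}{1+s}\sqrt{\frac{s_0-s}{s-1}}\,ds=\operatorname{sgn}(\nu-1)\,I\sqrt\gamma . \tag{10}$$

For the last step, write $s^2/(1+s)=s-1+1/(1+s)$ and substitute $s=1+(s_0-1)\sin^2\xi$. The $s$ integral equals $\frac\pi2[(\nu^2-1)^2+2(\nu-1)]$, which gives (3).

The linearization of $\mathcal E$ at $(P_0,Y_0)$ is $(P,Y)\mapsto\mathcal MY+JP$, where

$$\mathcal M=\tfrac12\partial_R^2-\Big(sR-\frac{\varepsilon kuP_0}{s}\Big)\partial_R,\qquad J=v+aR^2+ku(kuP_0+\varepsilon\,\partial_RY_0).$$

The operator $\mathcal M$ is an Ornstein–Uhlenbeck generator with coefficients of order zero. Let $\langle\cdot\rangle$ denote the average under its invariant Gaussian law. Differentiating (9) in $P$ and averaging gives $\langle J\rangle=P_0G'(P_0)\ne0$. Hence, for every polynomial $Q$ of order $j$, the equation

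$$\mathcal MY+JP=Q \tag{11}$$

has a solution of order $j$, with $P$ independent of $R$ and $\deg Y\le\max(2,\deg Q)$. To find it, take $P=\langle Q\rangle/\langle J\rangle$ and invert $\mathcal M$ on its Hermite polynomials of positive degree.

The pair $(P_0,Y_0)$ leaves a term $Q_1$ of order $-1$ in (8). We cancel it by adding the solution $(P_1,Y_1)$ of (11) with $Q=-Q_1$.

The reflection $(u,R)\mapsto(-u,-R)$ preserves $P_0$, $Y_0$, $J$ and $\mathcal M$, but changes the sign of $Q_1$. Indeed, each term of $Q_1$ comes from one linear Taylor term in $(u,\varepsilon R)$, from one $u$ derivative of $P_0$ or $Y_0$, or from the last term of (8). It follows that

$$P_1\text{ is odd in }u. \tag{12}$$

This symmetry is the reason why the layer contributes no extra constant to (4).

**Lemma 2.** *There are $\delta_0>0$ and, for large $\gamma$, functions $\Phi_\pm(u)$ and $\Psi_\pm(X)$ on $\overline{\mathcal T}\cap\{|u|\le\delta_0\}$ such that*

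$$\Phi_\pm'=P_0+P_1+O(1),\qquad L\Psi_+\ge0\ge L\Psi_- .$$

*Moreover, $\Psi_-\ge0$, and $\Psi_+\le0$ where $|R|\ge2\log\gamma$. For each fixed $u\ne0$, uniformly in $R$,*

$$e^{-\Phi_\pm}\Psi_\pm=(1+o(1))\chi\mp\varepsilon^3W, \tag{13}$$

*where $\chi$ is a cutoff satisfying $0\le\chi\le1$ and $1-\chi\le\varepsilon^3W$.*

*Proof.* For the pair $(P_0+P_1,Y_0+Y_1)$, all terms of negative order in (8) cancel. The Taylor remainders of the coefficients are $O(\ell^2(1+R^2))$. Thus $|Lf/f|\le C_1(1+R^{2n})$ for some $C_1$ and some integer $n\ge1$.

Let $(P_2,Y_2)$, of order zero, solve (11) with $Q=(C_1+2)(1+R^{2n})$. Define $f_\pm$ and $\Phi_\pm$ using $(P_0+P_1\pm P_2,\;Y_0+Y_1\pm Y_2)$. This changes (8) by $\pm Q$, plus terms bounded by $\ell$ times a polynomial in $|R|$.

Those terms with an explicit factor $\varepsilon$, including a factor arising from $z=\varepsilon R$, are $O(\varepsilon(1+|R|)^{n'})$ for some $n'$. The others come from

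$$(V+AR^2)P+\tfrac12u^2K^2(P^2+P')-\Lambda RY_R,$$

with the coefficients evaluated at $z=0$. They have degree at most $2n$ in $R$, so they are $O(\ell(1+R^{2n}))$. For small $\delta_0$ and large $\gamma$ we conclude that

$$\pm Lf_\pm\ge f_\pm\qquad\text{when }|u|\le\delta_0,\ |R|\le2\log\gamma. \tag{14}$$

For larger amplitudes we use $w_\pm=e^{\Phi_\pm}W$, which corresponds to $Y=R^2/(2\varepsilon^2)$ in (8). The coefficient of $R^2$ in $\varepsilon^2Lw_\pm/w_\pm$ is

$$A\varepsilon^2\Phi_\pm'+\tfrac12-\Lambda=-\tfrac12s^2+O(\ell+|z|),$$

and the other terms are $O(1+|R|)$. Hence

$$Lw_\pm\le\varepsilon^{-2}(C-c_0R^2)\,w_\pm . \tag{15}$$

On $|R|\le2\log\gamma$ we also have

$$f_\pm/w_\pm=\exp[-\tfrac12sR^2+O(1+|R|)]. \tag{16}$$

Let $\chi$ be a smooth cutoff in $R/\log\gamma$, equal to one for $|R|\le\log\gamma$ and zero for $|R|\ge2\log\gamma$. Set

$$\Psi_\pm=\chi f_\pm\mp\varepsilon^3w_\pm .$$

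Fix $R_0$ so that $C-c_0R_0^2\le-1$ in (15). For $|R|\le R_0$, we have $\varepsilon^3Lw_\pm\le C\varepsilon f_\pm$, which (14) absorbs. For $|R|\ge R_0$, both $\chi Lf_\pm$ and $\mp\varepsilon^3Lw_\pm$ have the required sign, and the latter has size at least $\varepsilon w_\pm$. The terms containing derivatives of $\chi$ are $O(\varepsilon^{-3}f_\pm)$ and are supported where $|R|\ge\log\gamma$. By (16), they are $o(\varepsilon w_\pm)$. This proves the differential inequalities.

Finally, for fixed $u\ne0$, $\varepsilon^2Y\to0$ uniformly on the support of $\chi$, and $\varepsilon^3W\ge1$ wherever $\chi<1$. ∎

*Proof of Theorem 1.* We prove (4) uniformly over starting points of phase $\varphi_0$ in the core. By (ii), we may stop the process when it leaves $\mathcal T$. Take $\nu>1$. For $\nu<1$, the argument below applies after reversing the signs of $\varphi$ and $u$.

Fix a small $\delta>0$. Each estimate below holds for $\gamma$ large depending on $\delta$, with $O(\delta)$ constants independent of $\delta$. Put $\mu=2|m(g)|/k^2$. For $u\neq0$ we have $P_0\to\mu/u^2$, and $P_0\le C/u^2$. By (10) and (12),

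$$\Phi_\pm(\delta)-\Phi_\pm(-\delta)=I\sqrt\gamma-2\mu/\delta+O(\delta).$$

Near the gate, $S(\varphi)$ equals $e^{-\mu/\varphi}|\varphi|^{-b}$ times a smooth positive function. Therefore

$$e^{\Phi_\pm(-\delta)-\Phi_\pm(\delta)}=(1+O(\delta))\Delta,\qquad \Delta:=e^{-I\sqrt\gamma}\,\frac{S(-\delta)}{S(\delta)} .$$

Also, $\Phi_\pm$ increases by at least $c_0/\delta$ across each of $[-2\delta,-\delta]$ and $[\delta/2,\delta]$.

Let $p(X)$ be the probability of reaching $u=\delta$ before $u=-2\delta$. Optional stopping for $\Psi_\pm$, together with (13), gives

$$\Delta\,(1-O(\delta)-C\varepsilon^3W)\le p\le\Delta\,(1+O(\delta)+C\varepsilon^3W)\quad\text{on }u=-\delta, \tag{17}$$

$$p\le O(\delta)\,(1+\varepsilon^3W)\quad\text{on }u=\delta/2. \tag{18}$$

The lower bound remains true if we count only arrivals in the core, since $\Psi_+\le0$ outside it. When $X$ is the endpoint of a preceding leg, the terms $\varepsilon^3W$ have mean $O(\varepsilon)$ off a negligible event, by (ii).

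For the reduced process, let $p_1$ be the probability of going from $\varphi_0$ to $-\delta$ before $\varphi_-$. Let $p_2$ be the probability of going from $\delta$ to $\varphi_+$ before $\delta/2$. Then

$$p_1=\frac{\int_{\varphi_-}^{\varphi_0}S}{\int_{\varphi_-}^{-\delta}S},\qquad p_2=\frac{\int_{\delta/2}^{\delta}S}{\int_{\delta/2}^{\varphi_+}S}.$$

Integration by parts shows that the integrals with upper limits $\mp\delta$ equal $(1+O(\delta))\,\delta^2S(\mp\delta)/\mu$. Hence $p_1\Delta p_2$ equals the expression in (4), up to a factor $1+O(\delta)$.

Let $H$ be the probability we seek. Following the approach, the crossing and the departure in turn, (iii) and (17) give $H\ge(1-O(\delta))\,p_1\Delta p_2$.

For the upper bound we must allow repeated attempts. Let $H_-$ and $H_+$ be the suprema of the same probability over starting points in $\mathcal T$ with $u=-2\delta$ and $u=\delta$, respectively. From $-2\delta$, the reduced process reaches $-\delta$ before $\varphi_-$ with probability $O(\delta)$. The strong Markov property, (iii), (17) and (18) now give, up to negligible terms,

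$$\begin{aligned}
H&\le(1+O(\delta))\,p_1(\Delta H_++H_-),\\
H_-&\le O(\delta)\,(\Delta H_++H_-),\\
H_+&\le(1+O(\delta))\,p_2+O(\delta)H_++H_- .
\end{aligned}$$

The last two inequalities imply $H_+\le(1+O(\delta))p_2$ and $H_-\le O(\delta)\Delta p_2$. Thus $H\le(1+O(\delta))\,p_1\Delta p_2$. Letting $\gamma\to\infty$ and then $\delta\to0$ completes the proof. ∎

*Proof of Theorem 2.* Fix $\varphi_1\in(g_1,\varphi_0)$ and put $\Sigma=\int_{\varphi_1}^{\varphi_0}S$. Divide the trajectory into rounds. Each consists of a leg from $\varphi_0$ in $(\varphi_1,\varphi_+)$ and, if that leg ends at $\varphi_1$, a second leg in $(\varphi_-,\varphi_0)$.

The reduced process cannot reach $g_1$ or $g_2$, because $S$ is not integrable there from inside the trap. The mean durations of its two legs add up to

$$\int_{\varphi_1}^{\varphi_0}S(\xi)\Big[\int_\xi^{g_2}\frac2{h^2S}+\int_{g_1}^{\xi}\frac2{h^2S}\Big]d\xi=\Sigma Z .$$

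By (i)–(iii), a round of (1) started in the core has mean duration $\Sigma Z+o(1)$ and bounded second moment. By Theorem 1 and the remark after (5), it ends at $\varphi_\pm$ with probability $(1+o(1))\Sigma Z\kappa_\pm$. Otherwise, up to a negligible event, it returns to the core at phase $\varphi_0$. All these estimates are uniform in the starting point.

Let $n_*$ be the index of the first round that does not so return. Then $\Sigma Z\kappa n_*$ converges in law to a unit exponential, and the exit probabilities are as claimed. The sum of the conditionally centered durations up to $n_*$ is a stopped martingale with second moment $O(\mathbb En_*)=O(1/\kappa)$. Hence $\kappa(T-\Sigma Zn_*)\to0$ in probability.

It remains to prove convergence of the mean. From any starting point in $\mathcal N$ with phase in $(\varphi_-,\varphi_+)$, wait for time $t_\gamma$ and then for the phase to reach $\varphi_0$. By (i) and (7), this takes bounded mean time and, unless $T$ occurs first, ends in the core up to a negligible event. So $\mathbb P(T>2/\kappa)\le1/2$ for large $\gamma$, uniformly in the starting point. The Markov property makes $\kappa T$ uniformly integrable. ∎

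We now return to the SL oscillator of [4],

$$\dot\theta=\omega-\gamma c(\rho^2-1),\qquad\dot\rho=-\gamma\rho(\rho^2-1), \tag{19}$$

with $\omega,c>0$ and noise added to $y$. Here $\varphi=\theta-c\log\rho$ and $\lambda=2$. On the cycle,

$$h=\sigma(\cos\theta-c\sin\theta),\qquad m=\omega-\tfrac12\sigma^2(\sin2\theta+c\cos2\theta).$$

There are two gates, $\pi$ apart. Both have $|k|=\sigma\sqrt{1+c^2}$ and $a=-c\sigma^2$, so both close at $\sigma_c=\sqrt{2\omega/c}$ and no trap forms. For $\sigma>\sigma_c/\sqrt2$ with $\sigma\ne\sigma_c$, Theorem 1 gives the probability of passing a gate against the prevailing rotation. The typical switching time behaves as follows.

**Proposition 3.** *Start the noisy SL oscillator at a gate. Let $T$ be the first time its phase changes by $\pm\pi$ or it leaves $\mathcal N$. If $\sigma\ne\sigma_c$, then $\mathbb ET$ stays bounded as $\gamma\to\infty$. If $\sigma=\sigma_c$ and $c>1$, then $\mathbb ET$ is bounded above and below by positive multiples of $\gamma^{\beta/2}$, where $\beta=(c^2-1)/(c^2+1)$.*

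*Proof.* The first statement follows from (i). For the second, measure $\varphi$ from the gate, so that

$$h^2=k^2\sin^2\varphi,\qquad m=\sigma^2(\sin\varphi\cos\varphi+c\sin^2\varphi).$$

With $\varepsilon^2=1/(2\gamma)$, let $U$ solve

$$\tfrac12(h^2+\tfrac12a^2\varepsilon^2)U''+mU'=-1,\qquad U(\pm\pi)=0. \tag{20}$$

Put $\ell=\varepsilon+\operatorname{dist}(\varphi,\pi\mathbb Z)$. Since $2\sigma^2/k^2=1-\beta$, the scale and speed densities of (20) are comparable to $\ell^{\beta-1}$ and $\ell^{-\beta-1}$. The Green's function formula shows that $U(0)$ is comparable to $\varepsilon^{-\beta}$ and that $|U'|\le C\varepsilon^{-\beta}\ell^{\beta-1}$. Equation (20) and its derivatives then give

$$|U^{(j)}|\le C\varepsilon^{-\beta}\ell^{\beta-j},\qquad 1\le j\le4 .$$

Let $r=\rho-1$. Expand the exact coefficients of (2), at fixed $\varphi$, as $m+m_1r+O(r^2)$ and $h+h_1r+O(r^2)$. Define

$$\tilde U=U+\frac r{2\gamma}(m_1U'+hh_1U'')+\frac{r^2}{8\gamma}h_1^2U'' .$$

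Acting on the two corrections, the radial drift $-2\gamma r$ cancels the terms $r(m_1U'+hh_1U'')$ and $\frac12r^2h_1^2U''$ of $LU$. The radial noise contributes $(\sigma h_1\sin\theta)^2U''/(8\gamma)$. At a gate $\sigma h_1\sin\theta=a$, so this supplies the extra diffusion in (20), with error $O(\varepsilon^2(\ell+|r|)|U''|)$.

By the derivative bounds, this error and all remaining terms are at most $\varepsilon^{2-\beta}\ell^{\beta-1}$ times a fixed polynomial in $|r|/\varepsilon$. Thus, in $\mathcal N$,

$$|L\tilde U+1|\le C\varepsilon W,\qquad|\tilde U-U|\le C .$$

By (6), $\mathbb E\int_0^\tau W\,dt\le C(1+\mathbb E\tau)$ for stopping times $\tau\le T$. Since $U\geq0$, Dynkin's formula at $\min(T,t)$ gives $\mathbb ET\le C\varepsilon^{-\beta}$ on letting $t\to\infty$. Then (6) shows that exit through $\partial\mathcal N$ has probability $O(e^{-c_0\gamma})$. Dynkin's formula at $T$ now gives $\mathbb ET=(1+O(\varepsilon))U(0)+O(1)$. ∎

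The bistable-looking example in [4] has $c=4$ and $\sigma=0.6$, a little below $\sigma_c\approx0.71$ when $\omega=1$. Its mean switching time therefore stays bounded however strongly the cycle attracts. At $\sigma_c$ it grows like $\gamma^{15/34}$.

Exponentially long switching times appear once the shear varies around the cycle. Replacing $c$ by $4xy$ in (19) gives

$$\begin{aligned}
dx&=[-\omega y+\gamma(1-\rho^2)\,x(1-4y^2)]\,dt,\\
dy&=[\omega x+\gamma(1-\rho^2)\,y(1+4x^2)]\,dt+\sigma\,dB .
\end{aligned} \tag{21}$$

Without noise, every nonzero trajectory tends to uniform rotation on the unit circle. The phase satisfies $\tan\varphi=(y/x)e^{2(1-\rho^2)}$, so $h=\sigma\cos3\varphi$ on the cycle. At the gates $-\pi/6$, $\pi/6$ and $\pi/2$, the values of $a$ are $2\sqrt3\,\sigma^2$, $-2\sqrt3\,\sigma^2$ and $0$, and this pattern has period $\pi$. For every $\sigma>\sigma_c=(\omega/\sqrt3)^{1/2}$ there are therefore two traps, centered at phases $0$ and $\pi$.

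**Corollary 4.** *Fix $\sigma>\sigma_c$, start (21) at $(1,0)$, and let $T$ be the first time the phase reaches $\pi$. Then $T/\bar T$ converges in law to a unit exponential, where*

$$\bar T=\int_{-\pi/6}^{\pi/6}\frac{2\,d\varphi}{h^2S}\;\int_{\pi/6}^{\pi/2}S\,d\varphi\;\exp\left\{\frac{2\pi\sqrt\gamma}{3\sigma_c}\left[\frac{\sigma^2}{\sigma_c^2}-1-\Big(1-\frac{\sigma_c}{\sigma}\Big)^2\right]\right\}.$$

*Proof.* Apply Theorem 2 with $\varphi_+=\pi/2-\eta$, noting that $\kappa_-=0$. Since $m(\pi/2)>0$, the function $S$ is integrable up to $\pi/2$ from the left. Since also $m(5\pi/6)>0$, the reduced process started at $\pi/2$ passes $\pi$ in finite time almost surely. By continuous dependence and the coupling in (i), the further time that (21) needs to go from $\varphi_+$ to $\pi$ is $o(\bar T)$, except on an event whose limiting probability tends to zero with $\eta$. Let $\eta\to0$. ∎

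In summary, barriers created by noise in one coordinate obey a sharp Kramers law in which $\sqrt\gamma$ is the large parameter and the exponent rises with the noise intensity. This rise cannot be recovered by adding a small diffusion to the phase equation, as in (20). The scale density of that equation gives the exponent $\pi\sqrt{2\lambda}\,|1-\nu^{-2}|/|k|$, which agrees with (3) to first order at threshold but tends to zero for large $\sigma$.

Our limits are taken at fixed $\sigma$, and we claim no uniformity as $\sigma\to\infty$. Theorem 1 covers every nondegenerate gate at which the noise has reversed the drift. It does not cover backward passage through an open gate with $-v\le a\le0$, where the root $P_0$ ceases to exist at $u=0$. That range remains open, as does the effect of a weak second noise component.
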